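\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hip}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\JF}{J_{\rm FC}}
\newcommand{\JB}{J_{\rm B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The optimal weak-signal performance of rate-limited Gaussian sensor networks with a fusion center is uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of weak Gaussian sources of known spatial covariance and unknown power. The sensors take vector measurements in independent Gaussian noise and transmit at limited rates. The figure of merit is the largest Fisher information per time slot that block codes can deliver at zero power, or its trace when there are several powers. With one power, it gives the best non-centrality parameter of an asymptotically normal statistic. We first obtain a single-letter formula for any number of sensors when each transmission is heard by all of them. Our main result is that, when the sensors only report to a fusion center, no algorithm can compute the optimum to a prescribed accuracy. Three sensors and one parameter suffice, and so do two sensors and two parameters, with the dimension of the measurements as part of the input. Two Gaussian sensors with one parameter admit a single-letter formula. The impossibility extends to finite alphabets, so the multiterminal Fisher information problem of Zhang--Berger and Han--Amari has no computable general solution. With four sensors, it also extends to the minimum asymptotic error probability over all detectors. The proof is a reduction from the theorem $\mathrm{MIP}^*=\mathrm{RE}$, although the network is entirely classical.
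\end{abstract}

\section{Introduction}
A source observed by a wireless sensor network raises the energy received at each node and makes the measurements of different nodes correlated. Each node can measure the first effect alone. The second can only be seen by bringing data together, and this uses the scarcest resource of the network.

There are two usual ways of bringing the data together. The nodes may report separately to a fusion center (FC), or they may exchange messages and reach a common decision by themselves. Maya and Rey Vega \cite{maya1} studied the second architecture with energy detectors. They showed that a likelihood ratio test built on local estimates has, for weak signals, the same non-centrality parameter as the centralized test on those energies (see also \cite{maya2}). The raw samples contain more information than the energies, precisely because they are correlated. A designer would therefore like to know the best non-centrality parameter that each architecture can obtain from the raw samples at given transmission rates.

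For an FC, this is an instance of the problem of maximizing Fisher information under multiterminal data compression. It was studied by Zhang and Berger \cite{zb}, Ahlswede and Burnashev \cite{ab}, and Han and Amari \cite{ha95,ha98}, and a general computable characterization has remained open. Hadar et al.\ \cite{hlps} found the minimax risk of estimating a correlation when two parties with unlimited samples exchange a given large number of bits. El Gamal and Lai \cite{el} showed that centralized performance can be possible below the Slepian--Wolf rates. Rahmani et al.\ \cite{rya} obtained near-optimal minimax bounds for covariance matrices, and Chen, Watanabe and Yu \cite{cwy} recently solved the binary symmetric case with a single bit per terminal. The closest coding result to ours is that of Ordentlich and Polyanskiy \cite{op}. They found the optimal distortion of a product of two separately quantized matrices with i.i.d.\ Gaussian entries.

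Dependent observations are also known to make quantizer design difficult. Optimal rules can be complicated even for two Gaussian sensors \cite{wsb}, and the one-shot problem on finite alphabets is NP-complete \cite{ta}. These facts do not exclude a computable formula for the limit of many samples. Undecidability has been established for channels with memory \cite{epg}, for exact solvability of network coding \cite{li}, and for multiple access channels whose senders share entanglement \cite{lals}. The problem considered here is memoryless and classical, and has only two or three encoders.

\subsection{Main contributions}
Our model has Gaussian vector measurements that are independent across sensors when the sources are absent. The spatial covariance of each source is known. We maximize the trace of the Fisher information matrix at zero source power over codes of every block length.

We first solve the broadcast architecture, in which all nodes hear each transmission (Theorem~\ref{th:b}). The answer is a finite-dimensional optimization, and two rounds attain it.

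We then prove that the optimum with an FC is uncomputable (Theorem~\ref{th:main}). This holds for every fixed number $N\geq2$ of sensors and $d\geq1$ of parameters other than $(N,d)=(2,1)$, with the measurement dimension as part of the input. The excluded case has a single-letter formula (Proposition~\ref{pr:easy}). The difficulty comes from the choice, at each sensor, of which linear combinations of its time samples to describe. In suitable networks these subspaces play the role of the measurements in a nonlocal game, and the block length plays the role of the dimension of the entangled state. We can then apply the theorem of Ji, Natarajan, Vidick, Wright and Yuen \cite{mip}.

Finally, we derive three consequences for FC networks. There is no computable sequence of converse bounds that always converges to the optimum, nor a computable bound on the block length needed. The optimum remains uncomputable for finite alphabets. With four Gaussian sensors, the minimum asymptotic error probability is uncomputable as well.

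\subsection{Organization}
Section~\ref{sec:model} defines the model. Section~\ref{sec:perf} states the results for both architectures, and Section~\ref{sec:red} gives the reduction that proves the main theorem. Section~\ref{sec:con} concludes. The remaining proofs are in the appendices.

\subsection{Notation}
Logarithms are natural and rates are in nats. We write $[1:N]=\{1,\dots,N\}$, $\preceq$ for the positive semidefinite order, $\otimes$ for the Kronecker product, and $[X,Y]=XY-YX$. All projections are orthogonal, and $E^\perp=I-E$. For a square matrix, $\tau(X)$ is the real part of its trace divided by its size, $\|X\|_2^2=\tau(X^*X)$, and $\|X\|$ is the operator norm. These three quantities do not change when a complex matrix is regarded as a real matrix of twice the size. Scalar functions act on symmetric matrices through their eigenvalues.

\section{Model}
\label{sec:model}
In time slot $l\in[1:L]$, sensor $k\in[1:N]$ observes $z_k(l)\in\R^{m_k}$. The stacked vectors $z(l)$ are i.i.d.\ in time, with
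\begin{equation}
\left\{\begin{array}{ll}
\Hip_0:& z(l)\sim\N(0,I),\\
\Hip_1:& z(l)\sim\N\big(0,\,I+\sum_{a=1}^d\theta_aA^a\big).
\end{array}\right.
\label{eq:model}
\end{equation}
The known matrix $A^a\succeq0$ is the spatial covariance of source $a$, and $\theta_a\geq0$ is its unknown power. The block of $A^a$ belonging to sensors $j$ and $k$ is $A^a_{jk}$. Expectations are taken under $\Hip_0$.

A \emph{protocol} has a fixed finite schedule of transmissions, each from a finite alphabet. It has rates $R=(R_1,\dots,R_N)$, all positive, if the product of the alphabet sizes used by sensor $k$ is at most $e^{LR_k}$. A public random seed, independent of the data, is allowed.
\begin{itemize}
\item In an \emph{FC protocol}, each sensor sends one message, which depends on its own $L$ measurements and the seed.
\item In a \emph{broadcast protocol}, sensors may transmit many times, and a message may also depend on all earlier messages.
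\end{itemize}
The decision is a function of the transcript $\Pi$, which consists of the messages and the seed.

The score of the data at $\theta=0$ has components
\[
S_a=\sum_{l=1}^Ls_a(z(l)),\qquad s_a(z)=\tfrac12\big(z^TA^az-\tr A^a\big).
\]
The Fisher information matrix of the transcript is $F(\Pi)=\Cov(\Ex[S\,|\,\Pi])$. We define
\begin{equation}
\JF(R)=\sup_{L\geq1}\ \sup_{\text{FC protocols}}\ \frac1L\tr F(\Pi),
\label{eq:J}
\end{equation}
and define $\JB(R)$ in the same way with broadcast protocols. Fixing the best value of the seed shows that deterministic protocols give the same suprema. Concatenating protocols adds their information, so the supremum over $L$ is also the limit as $L\to\infty$.

The following standard argument, given in Appendix~\ref{app:op}, relates (\ref{eq:J}) to the criterion of \cite{maya1}.

\begin{lemma}
\label{le:op}
Let $d=1$ and fix an architecture, with optimum $J$. Consider sequences of protocols and statistics $T_L(\Pi)$ such that, for every $h\geq0$, $T_L$ converges in law to $\N(\kappa h,1)$ under $\theta=h/\sqrt L$. The supremum of the attainable values of $\kappa^2$ is $J$.
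\end{lemma}

Thus $h^2J$ is the best non-centrality parameter of the limiting chi-square law of $T_L^2$. Two reference values are
\[
J_0=\frac12\sum_{a,k}\tr\big((A^a_{kk})^2\big),\qquad
J_{\rm c}=\frac12\sum_a\tr\big((A^a)^2\big).
\]
The first is the information in the local quadratic statistics. The second is the information in all the data.

\section{Asymptotic performance of the two architectures}
\label{sec:perf}

\subsection{A matrix formula for the FC}
Let $\varphi(g)=-\frac12\log(1-g)$. For symmetric matrices $G_k$ of size $m_kn$, put
\[
\Psi_n(G)=\frac1n\sum_a\sum_{j<k}\tr\big(G_j(A^a_{jk}\otimes I_n)G_k(A^a_{kj}\otimes I_n)\big).
\]
On positive semidefinite matrices, $\Psi_n$ is nondecreasing in each argument. Let $v_n(R)$ be its maximum subject to
\begin{equation}
0\preceq G_k\prec I,\qquad \tr\varphi(G_k)\leq nR_k,\qquad k\in[1:N].
\label{eq:feas}
\end{equation}

\begin{lemma}
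\label{le:matrix}
$\JF(R)=J_0+\sup_{n\geq1}v_n(R)$. Moreover, every FC protocol on $L$ slots satisfies $\tr F(\Pi)/L\leq J_0+v_L(R)$.
\end{lemma}

The proof is in Appendix~\ref{app:matrix}. The matrix $G_k$ is the covariance of the FC's reconstruction of $n$ consecutive measurements of sensor $k$. In two cases, taking $n>1$ achieves no more than time sharing.

\begin{proposition}
\label{pr:easy}
Suppose that either (i) $N=2$ and $d=1$, or (ii) all $m_k$ are equal and every $A^a_{jk}$ with $j\neq k$ is a multiple of the identity. Then $\JF-J_0$ is the upper concave envelope of $v_1$, taken over nonnegative rate vectors.
\end{proposition}

\begin{proof}
The singular value inequality for products \cite[Sec.~3.3]{hj} gives
\[
\tr(G_jWG_kW^T)\leq\sum_i\sigma_i(G_j)\,\sigma_i(W)^2\,\sigma_i(G_k),
\]
with singular values in decreasing order. In case (i), choose local bases that diagonalize $A^1_{12}$, with decreasing singular values. In both cases, replace each $G_k$ by the diagonal matrix of its decreasing eigenvalues. This preserves (\ref{eq:feas}) and attains the bound in every term. A diagonal tuple is a direct sum of $n$ single-slot tuples, so $v_n$ is at most the envelope. Conversely, direct sums approximate every convex combination of single-slot tuples.
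\end{proof}

\subsection{The broadcast architecture}

\begin{theorem}
\label{th:b}
For the model (\ref{eq:model}), with any $N$, $d$ and positive rates,
\begin{equation}
\JB(R)=J_{\rm c}-\min_C\Psi_1(C),
\label{eq:b}
\end{equation}
where the minimum is over $m_k\times m_k$ matrices with $0\prec C_k\preceq I$ and $\log\det C_k\geq-2R_k$. The value is approached with two rounds. In the second, each sensor sends $d$ numbers using $O(\log L)$ nats.
\end{theorem}

The proof is in Appendix~\ref{app:b}. Its converse uses the convexity along matrix exponentials that is familiar from operator scaling \cite{gurvits}.

\begin{remark}
Take the single-source model $y_k=h_ks+v_k$ of \cite{maya1}, with one complex sample per slot, unit noise power and known gains. Put $c_k=|h_k|^2$. After each sensor removes its phase, $A^1_{jk}=\sqrt{c_jc_k}\,I_2$. Since $\tr(C_jC_k)\geq2\sqrt{\det C_j\det C_k}$, Theorem~\ref{th:b} gives
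\[
\JB(R)=\Big(\sum_kc_k\Big)^2-2\sum_{j<k}c_jc_k\,e^{-R_j-R_k}.
\]
This increases from the information $\sum_kc_k^2$ in the energies to the coherent value $(\sum_kc_k)^2$. The FC optimum for this model is given by Proposition~\ref{pr:easy}(ii).
\end{remark}

\subsection{The general FC network}
We call a network \emph{rational} if its rates and the entries of its matrices are rational.

\begin{theorem}
\label{th:main}
Fix $N\geq2$ and $d\geq1$ with $(N,d)\neq(2,1)$. There is an algorithm that maps each Turing machine to a rational network (\ref{eq:model}), with $N$ sensors of equal rate and $d$ parameters, and to rational numbers $t$ and $\gamma>0$, such that
\[
\begin{array}{ll}
\JF\geq t+\gamma&\text{if the machine halts,}\\
\JF\leq t-\gamma&\text{if it does not.}
\end{array}
\]
The dimensions $m_k$ depend on the machine. Consequently, no algorithm computes $\JF$ to a prescribed accuracy for all rational networks with these values of $N$ and $d$.
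\end{theorem}

We prove the theorem in Section~\ref{sec:red} and the following corollaries in Appendix~\ref{app:cor}. In the first two, $N$ and $d$ are as in Theorem~\ref{th:main}.

\begin{corollary}
\label{co:bounds}
No algorithm produces, for every rational network, a sequence of rational upper bounds converging to $\JF$. No algorithm produces, from a rational network and a rational $\gamma>0$, a number $L_0$ such that some FC protocol on at most $L_0$ slots is within $\gamma$ of $\JF$.
\end{corollary}

\begin{corollary}
\label{co:finite}
Consider the families $P_\theta(x)=(1+\theta^Tr(x))/|\mathcal X|$ on finite sets $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$, where $r$ has rational values and zero sum, and sensor $k$ observes $x_k$. Define $\JF$ by (\ref{eq:J}) with score $r$. No algorithm computes $\JF$ to a prescribed accuracy from the alphabets, $r$ and rational rates.
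\end{corollary}

In particular, this rules out any general single-letter or fixed-letter formula that can be evaluated to arbitrary accuracy. The last corollary places no restriction on the form or limiting law of the test statistic.

\begin{corollary}
\label{co:error}
Let $N=4$ and $d=1$. Let $P_{\rm e}(L)$ be the least average of the false alarm and miss probabilities, over all FC protocols and decision rules, for testing $\theta=0$ against $\theta=1/\sqrt L$. No algorithm computes $\liminf_LP_{\rm e}(L)$ to a prescribed accuracy for all rational networks.
\end{corollary}

\section{Reduction from the halting problem}
\label{sec:red}
The reduction has three steps. The first gives an undecidable optimization over many projections. The second encodes it in an optimization over a single projection. The third shows that a cycle of sensors solves the latter problem when it allocates its rate. In this section and in Appendices~\ref{app:graph} and~\ref{app:cycle}, the constants in $O(\cdot)$ are absolute. In particular, they do not depend on the block length $n$.

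\subsection{Projections on a graph}
Take a simple graph on $[1:p]$. Sums over $u\sim v$ run over \emph{ordered} pairs of adjacent vertices. For projections $E_1,\dots,E_p$ on $\C^n$, define
\[
\alpha(E)=\sum_u\tau(E_u)-2\sum_{u\sim v}\tau(E_uE_v).
\]

\begin{lemma}
\label{le:game}
From a Turing machine one can compute a graph on $p\geq1$ vertices and an integer $q\geq1$ with the following properties. If the machine halts, then for some $n$ there are projections with $\alpha(E)=\sum_u\tau(E_u)=q$. If it does not, then $\alpha(E)\leq q-1/(400p^4)$ for all $n$ and all projections.
\end{lemma}

This is a reformulation of \cite{mip} through the graph of a game \cite{mrv}. Stronger gap-preserving reductions of this kind appear in \cite{mss}. Appendix~\ref{app:game} states the result that we take from \cite{mip} and derives the lemma.

\subsection{A single projection}
Let $\Omega$ be antisymmetric and $B$ symmetric, both real and $m\times m$. From now on an $m\times m$ matrix acts on $\R^m\otimes\R^n$ through its Kronecker product with $I_n$. For a projection $P$ on this space, put
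\begin{equation}
\Phi(P)=2\tau(BP)-\tfrac12\|[\Omega,P]\|_2^2.
\label{eq:Phi}
\end{equation}
Given a graph on $[1:p]$, let $K_{uv}=|u-v|/p$ if $u\sim v$, and $K_{uv}=0$ otherwise. Let $D$ be diagonal with $D_{uu}=1-2\deg(u)$. Take $m=2p$ and
\begin{equation}
\Omega=\bigoplus_{u=1}^p\frac up\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
B=(\varepsilon K+\varepsilon^2D)\otimes I_2,
\label{eq:OB}
\end{equation}
where $0<\varepsilon\leq1/(20p^3)$. We have $\|K\|\leq p$ and $\|D\|\leq2p$, so $\|\Omega\|\leq1$ and $\|B\|\leq1$.

\begin{lemma}
\label{le:graph}
With the choice (\ref{eq:OB}), the following hold for every $n$.
\begin{enumerate}
\item[(a)] For all projections $E_u$ on $\C^n$ there is a projection $P$ with $\tau(P)=\frac1p\sum_u\tau(E_u)$ and
\[
\Phi(P)=\frac{2\varepsilon^2}p\alpha(E)+O(p^6\varepsilon^3).
\]
\item[(b)] For every projection $P$ there are projections $E_u$ on $\C^n$ with
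\[
\Phi(P)\leq\frac{2\varepsilon^2}p\alpha(E)+O(p^6\varepsilon^3).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:graph}. The commutator term keeps $P$ close to a block diagonal matrix with blocks $E_u$. The matrix $K$ rewards small rotations between adjacent blocks. Such a rotation changes $P$ only when it mixes a direction in the range of one block with a direction in the kernel of the other, so adjacent blocks gain from being different. This produces the negative terms in $\alpha$, although every term of $\Psi_n$ is nonnegative. Generating an interaction at second order in this way is in the spirit of the perturbation gadgets of \cite{kkr}.

\subsection{A cycle of sensors}
The ratio $g^2/\varphi(g)$ tends to zero at both ends of $(0,1)$. Its critical points satisfy $2\log w=w-1$, where $w=1/(1-g)$, and this equation has exactly one root $w>1$. The ratio therefore has a unique maximizer $g_*\approx0.715$. Let $\mu$ be its maximum and $r_*=\varphi(g_*)$, so that $\mu r_*=g_*^2$. The rate $r_*$, about $0.906$ bits, is the time-sharing threshold of \cite{op}.

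The function $\mu\varphi(g)-g^2$ is nonnegative on $[0,1)$, vanishes only at $0$ and $g_*$, and diverges at $1$. Its derivative at $0$ is positive. Since $\mu=4g_*(1-g_*)$, its second derivative at $g_*$ is $2g_*/(1-g_*)-2>0$. Hence there is an absolute constant $c_0>0$ with
\begin{equation}
g^2\leq\mu\varphi(g)-c_0\min\{g,|g-g_*|\}^2,\qquad0\leq g<1.
\label{eq:scalar}
\end{equation}
Near equality in this bound forces a matrix to be close to $g_*$ times a projection.

Let $N\in\{2,3\}$, $0<\eta\leq1$, and define
\begin{equation}
W=e^{\eta\Omega}(I+\eta^2B),\quad
\Gamma(G)=\sum_{k=1}^N\tau(G_kWG_{k+1}W^T),
\label{eq:W}
\end{equation}
with $G_{N+1}=G_1$.

\begin{lemma}
\label{le:cycle}
If $\|\Omega\|\leq1$ and $\|B\|\leq1$, the following hold for every $n$.
\begin{enumerate}
\item[(a)] If $P$ is a projection and $G_k=g_*P$ for all $k$, then
\[
\Gamma(G)=Ng_*^2\big(\tau(P)+\eta^2\Phi(P)\big)+O(\eta^3).
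\]
\item[(b)] For all $0\preceq G_k\prec I$ there is a projection $P$ with
\[
\Gamma(G)\leq\mu\sum_k\tau(\varphi(G_k))+Ng_*^2\eta^2\Phi(P)+O(\eta^3).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:cycle}. On a single link, a sensor could undo the rotation $e^{\eta\Omega}$ by changing its basis. Around a cycle the rotations accumulate, and their cost is the commutator term in (\ref{eq:Phi}).

\subsection{Proof of Theorem~\ref{th:main}}
It suffices to treat $(N,d)=(3,1)$ and $(2,2)$, because further sensors and parameters can be added with zero blocks.

Take the graph and $q$ from Lemma~\ref{le:game}. Set
\[
\varepsilon=c_1p^{-11},\qquad\eta=c_2\varepsilon^2p^{-5},\qquad\Delta=\eta^2\varepsilon^2p^{-5},
\]
where $c_1,c_2$ are small positive absolute rational constants. Then $\eta^2p^6\varepsilon^3=c_1\Delta$ and $\eta^3=c_2\Delta$. Define $W$ by (\ref{eq:OB}) and (\ref{eq:W}). Compute a rational matrix $\widetilde W$ with $\|\widetilde W-W\|\leq\eta^3$, so that $\|\widetilde W\|\leq2$, and a rational rate $R\in[2qr_*,\,2qr_*+\eta^3]$.

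Every sensor has dimension $m=2p$ and rate $R$. For $(N,d)=(3,1)$, take
\[
A^1=\begin{pmatrix}5I&\widetilde W&\widetilde W^T\\ \widetilde W^T&5I&\widetilde W\\ \widetilde W&\widetilde W^T&5I\end{pmatrix}.
\]
For $(N,d)=(2,2)$, take
\[
A^1=\begin{pmatrix}5I&\widetilde W\\ \widetilde W^T&5I\end{pmatrix},\qquad
A^2=\begin{pmatrix}5I&\widetilde W^T\\ \widetilde W&5I\end{pmatrix}.
\]
These matrices are positive definite. In both cases $\Psi_n(G)/m=\Gamma(G)+O(\eta^3)$, and the rate constraint in (\ref{eq:feas}) reads $\tau(\varphi(G_k))\leq R/m$. Put
\[
t_0=Ng_*^2\,\frac qp\,\big(1+2\eta^2\varepsilon^2\big).
\]

Suppose that the machine halts. Lemmas~\ref{le:game} and~\ref{le:graph}(a) give a projection with $\tau(P)=q/p$ and $\Phi(P)=2\varepsilon^2q/p+O(p^6\varepsilon^3)$. The choice $G_k=g_*P$ is feasible, since $\tau(\varphi(G_k))=r_*q/p\leq R/m$. Lemmas~\ref{le:matrix} and~\ref{le:cycle}(a) yield
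\begin{equation}
\frac{\JF-J_0}m\geq t_0-O\big((c_1+c_2)\Delta\big).
\label{eq:yes}
\end{equation}

Suppose that it does not halt. By Lemmas~\ref{le:game} and~\ref{le:graph}(b), every projection, for every $n$, satisfies
\[
\Phi(P)\leq\frac{2\varepsilon^2q}p-\frac{\varepsilon^2}{200p^5}+O(p^6\varepsilon^3).
\]
Every feasible $G$ has $\mu\,\tau(\varphi(G_k))\leq g_*^2q/p+O(\eta^3)$. Lemmas~\ref{le:matrix} and~\ref{le:cycle}(b) yield
\begin{equation}
\frac{\JF-J_0}m\leq t_0-\frac{Ng_*^2}{200}\Delta+O\big((c_1+c_2)\Delta\big).
\label{eq:no}
\end{equation}

Fix $c_1$ and $c_2$, once for all machines, so that each error term is at most $Ng_*^2\Delta/800$ in absolute value. Then (\ref{eq:yes}) and (\ref{eq:no}) are separated by an interval of length $Ng_*^2\Delta/400$ with computable endpoints. From it we compute rational $t$ and $\gamma$ as required. An approximation of $\JF$ with error less than $\gamma$ would decide whether the machine halts. \hfill$\square$

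\section{Conclusions}
\label{sec:con}
For weak Gaussian sources of known spatial covariance in independent noise, the two architectures lead to different kinds of design problem. When all sensors hear each other, the optimal Fisher information is a finite-dimensional optimization, and it is approached by one round of quantization followed by the exchange of a few sums. When they report separately to an FC, the optimum is uncomputable as soon as there are three sensors, or two sensors and two parameters.

The hard networks have high-dimensional measurements and small relative gaps, so our results leave room for good approximate designs. They also leave open the FC problem with two sensors and one parameter outside the model (\ref{eq:model}), and the optimal performance of multihop networks in which a message reaches only the neighbors of its sender.

\appendices

\section{Proof of Lemma~\ref{le:op}}
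\label{app:op}
The model is locally asymptotically normal, with central sequence $S/\sqrt L$. Repeat a fixed protocol on independent blocks of $L_0$ slots, and let $T_L$ be the standardized sum of the conditional scores of the blocks. The central limit theorem and Le Cam's third lemma \cite[Ch.~6]{vdv} give $\kappa^2=F(\Pi)/L_0$, which can be arbitrarily close to $J$.

Conversely, along a subsequence $(T_L,S/\sqrt L)$ converges in law under $\Hip_0$ to a pair $(T,Z)$ with normal marginals. The third lemma gives $\Ex[Te^{hZ-h^2J_{\rm c}/2}]=\kappa h$. Differentiating at $0$ gives $\Ex[TZ]=\kappa$. For bounded continuous $\chi$, conditioning on $\Pi$ and applying the Cauchy--Schwarz inequality gives
\[
\big(\Ex[\chi(T_L)S]\big)^2/L\leq J\,\Ex[\chi(T_L)^2].
\]
Pass to the limit in $L$, and then let $\chi$ run through truncations of the identity. The result is $\kappa^2\leq J$.

\section{Proof of Lemma~\ref{le:matrix}}
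\label{app:matrix}
Write $z_k\in\R^{m_k}\otimes\R^L$ for the whole record of sensor $k$, and $\mathbf A^a_{jk}=A^a_{jk}\otimes I_L$. Then
\begin{equation}
S_a=\sum_kS_{a,k}+\sum_{j<k}z_j^T\mathbf A^a_{jk}z_k,
\label{eq:score}
\end{equation}
where $S_{a,k}$ is a centered function of $z_k$ and $\sum_{a,k}\Ex S_{a,k}^2=LJ_0$.

Suppose that $\Pi=(\Pi_1,\dots,\Pi_N)$ and that the pairs $(z_k,\Pi_k)$ are independent. Put $\hat z_k=\Ex[z_k\,|\,\Pi_k]$ and $G_k=\Cov(\hat z_k)$. Conditioning (\ref{eq:score}) on $\Pi$ replaces $S_{a,k}$ by $\Ex[S_{a,k}\,|\,\Pi_k]$ and each $z_k$ in the second sum by $\hat z_k$. The resulting terms are mutually orthogonal, because the variables of different sensors are independent and centered. Hence
\begin{equation}
\tr F(\Pi)=\sum_{a,k}\Var\big(\Ex[S_{a,k}\,|\,\Pi_k]\big)+L\Psi_L(G).
\label{eq:exact}
\end{equation}

\subsection{Converse}
We may take the protocol to be deterministic, so that (\ref{eq:exact}) applies. Its first term is at most $LJ_0$. The error $z_k-\hat z_k$ has covariance $I-G_k$, so the Gaussian maximum entropy bound gives
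\[
LR_k\geq I(z_k;\Pi_k)\geq-\tfrac12\log\det(I-G_k)=\tr\varphi(G_k).
\]
Thus $G$ satisfies (\ref{eq:feas}) with $n=L$.

\subsection{Achievability}
Take $G$ feasible for some $n$. Multiplying it by a factor slightly below one makes the rate constraints strict and changes $\Psi_n$ arbitrarily little. Let $L=n\ell$ and divide the slots into $\ell$ groups of $n$. In an eigenbasis of $G_k$, sensor $k$ holds $m_kn$ independent standard Gaussian vectors of length $\ell$, one for each eigenvalue $g$.

The sensor rotates each vector by its own Haar-distributed orthogonal matrix, drawn from the seed. It then encodes the vector at a rate slightly above $\varphi(g)$, with mean square error at most $1-g$ per component. The Gaussian rate-distortion theorem \cite{ct} allows this for large $\ell$. Include the rotations of sensor $k$ in $\Pi_k$. Averaged over its rotation, the conditional mean of each vector has covariance $g'I_\ell$ with $g'\geq g$. Therefore $\Cov(\hat z_k)\succeq G_k\otimes I_\ell$.

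A random variable with fourth moment $O(L^4)$ can be described in $O(\log L)$ nats with mean square error $O(1)$, by clipping it at $\pm L^2$ and rounding to an integer. Each sensor appends such descriptions of its $S_{a,k}$. This can only increase $\Cov(\hat z_k)$, and it makes the first term of (\ref{eq:exact}) equal to $LJ_0-O(1)$. By monotonicity, $\tr F(\Pi)/L\geq J_0+\Psi_n(G)-o(1)$.

\section{Proof of Theorem~\ref{th:b}}
\label{app:b}
We use the identity $\tr F(\Pi)=LJ_{\rm c}-\sum_a\Ex\Var(S_a\,|\,\Pi)$. Let $C$ attain the minimum in (\ref{eq:b}). It exists because the feasible set is compact.

\subsection{Achievability}
In the first round, the sensors broadcast the quantized vectors of Appendix~\ref{app:matrix}, with $n=1$ and $G_k=(1-\delta)(I-C_k)$. Put $\xi_k=z_k-\hat z_k$. By (\ref{eq:score}),
\[
S_a=\sum_{j<k}\hat z_j^T\mathbf A^a_{jk}\hat z_k+\sum_kT_{a,k}+\sum_{j<k}\xi_j^T\mathbf A^a_{jk}\xi_k,
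\]
where $T_{a,k}=S_{a,k}+\xi_k^T\sum_{j\neq k}\mathbf A^a_{kj}\hat z_j$. The first sum is now public. Sensor $k$ knows $T_{a,k}$ and broadcasts it in the second round, using $O(\log L)$ nats, with mean square error $O(1)$. The $\xi_k$ are independent and centered, with covariances at most $(I-G_k)\otimes I_L$. The second moments of the last sum, added over $a$, are therefore at most $L\Psi_1(I-G)$. Let $L\to\infty$ and then $\delta\to0$.

\subsection{Converse}
Take a deterministic protocol. The set of data giving a particular transcript is a product set, so the $z_k$ are independent given $\Pi$. Let $\mathbf C_k=\Cov(z_k\,|\,\Pi)$, which is positive definite almost surely. Center each $z_k$ in (\ref{eq:score}) at its conditional mean. The centered bilinear terms are conditionally orthogonal to each other and to all functions of a single sensor. Hence
\begin{equation}
\sum_a\Var(S_a\,|\,\Pi)\geq L\Psi_L(\mathbf C).
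\label{eq:b1}
\end{equation}
Given the other records, $\Pi$ is determined by the messages of sensor $k$. Since the records are independent, $I(z_k;\Pi)\leq LR_k$. The maximum entropy bound and the law of total covariance give
\begin{equation}
\Ex\log\det\mathbf C_k\geq-2LR_k,\qquad\Ex\,\mathbf C_k\preceq I.
\label{eq:b2}
\end{equation}

The constraints in (\ref{eq:b}) are convex and strictly feasible. The first-order conditions at $C$ thus give $\nu_k\geq0$ and $M_k\succeq0$ such that
\begin{equation}
\sum_a\sum_{j\neq k}A^a_{kj}C_jA^a_{jk}+M_k=\nu_kC_k^{-1},
\label{eq:kkt}
\end{equation}
with $M_kC_k=M_k$ and $\nu_k(\log\det C_k+2R_k)=0$.

Omitting Kronecker products with $I_L$, write $\mathbf C_k=C_k^{1/2}e^{H_k}C_k^{1/2}$ with $H_k$ symmetric. For any matrix $Y$ of matching size,
\[
\tr(e^{H_j}Ye^{H_k}Y^T)\geq\tr(YY^T)+\tr(H_jYY^T)+\tr(H_kY^TY).
\]
This is the inequality $e^{x+y}\geq1+x+y$, applied in eigenbases of $H_j$ and $H_k$. Use it with $Y=C_j^{1/2}A^a_{jk}C_k^{1/2}$, and use $e^{H_k}\succeq I+H_k$ in $\tr(M_k\mathbf C_k)$. After summing, (\ref{eq:kkt}) shows that the coefficient of $H_k$ is $\nu_kI$. We obtain
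\[
L\Psi_L(\mathbf C)+\sum_k\tr\big(M_k(\mathbf C_k-I)\big)\geq L\Psi_1(C)+\sum_k\nu_k\tr H_k.
\]
By (\ref{eq:b2}), the sum on the left has nonpositive expectation. Since $\tr H_k=\log\det\mathbf C_k-L\log\det C_k$, the sum on the right has nonnegative expectation. Thus $\Ex\Psi_L(\mathbf C)\geq\Psi_1(C)$, and (\ref{eq:b1}) completes the proof.

\section{Proof of Lemma~\ref{le:game}}
\label{app:game}
A game consists of finite question and answer sets, a distribution on pairs of questions $(x,y)$, and a rule that accepts or rejects each pair of answers $(b,b')$ to $(x,y)$. We call $(x,y)$ \emph{possible} if it has positive probability. We use the following result.

\begin{theorem}[Ji, Natarajan, Vidick, Wright and Yuen \cite{mip}]
From a Turing machine one can compute a game with the following properties.
\begin{enumerate}
\item If the machine halts, there are projections $E_{x,b}$ on some $\C^n$ such that $\sum_bE_{x,b}=I$ for each $x$, and $E_{x,b}E_{y,b'}=0$ whenever $(x,y)$ is possible and $(b,b')$ is rejected.
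\item If it does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$.
\end{enumerate}
\end{theorem}

The first item is the value-one projective and consistent strategy of \cite{mip}, restricted to the support of one player's reduced state. We need the second item only for maximally entangled states. There it says that, if $Q_{x,b}\succeq0$ and $\sum_bQ_{x,b}\preceq I$, then the average over $(x,y)$ of
\begin{equation}
\sum_{(b,b')\text{ accepted}}\tau(Q_{x,b}Q_{y,b'})
\label{eq:win}
\end{equation}
is at most $1/2$. Indeed, one player measures with the $Q_{x,b}$ and the other with their transposes, and the remaining outcome is assigned to an arbitrary answer.

Add a question that is never asked, so that the graph below is nonempty, and let $q$ be the number of questions. The vertices are the pairs $(x,b)$, except those for which $(x,x)$ is possible and $(b,b)$ is rejected. Two distinct vertices are adjacent if they have the same question, or if in either order they form a rejected pair of answers to a possible pair of questions.

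If the machine halts, the projections of the omitted pairs are zero and adjacent projections are orthogonal. Thus $\alpha(E)=\sum_u\tau(E_u)=q$.

Now suppose that $\alpha(E)>q-\zeta^2$, where $\zeta=1/(20p^2)$. Put $U_x=\sum_bE_{x,b}$ and $\beta=\sum_{u\sim v}\tau(E_uE_v)$. Every term of $\beta$ is nonnegative, and
\[
\|I-U_x\|_2^2=1-\tau(U_x)+\sum_{b\neq b'}\tau(E_{x,b}E_{x,b'}).
\]
It follows that $\sum_x\|I-U_x\|_2^2+\beta\leq q-\alpha(E)<\zeta^2$.

Let $T_x=\max\{U_x,1\}^{-1/2}$ and $Q_{x,b}=T_xE_{x,b}T_x$, with $Q_{x,b}=0$ for omitted pairs. Then $\sum_bQ_{x,b}\preceq I$. Also $\|I-T_x\|_2\leq\zeta$, so $\|Q_{x,b}-E_{x,b}\|_2\leq2\zeta$. For each possible $(x,y)$, the sum (\ref{eq:win}) is therefore at least
\begin{align*}
\tau(U_xU_y)-\beta-4p^2\zeta&\geq1-2\zeta-2\zeta^2-4p^2\zeta\\
&\geq1-8p^2\zeta=3/5.
\end{align*}
This exceeds $1/2$, so the machine halts.

\section{Proof of Lemma~\ref{le:graph}}
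\label{app:graph}
Identify $\R^{2p}\otimes\R^n$ with $(\C^n)^p$. Then $\Omega$ multiplies block $u$ by $\mathrm i\omega_u$, where $\omega_u=u/p$, and $K$ and $D$ have scalar blocks. Each block of a real-linear operator $X$ splits orthogonally as $X_{uv}=X^+_{uv}+X^-_{uv}$, with $X^+_{uv}$ complex-linear and $X^-_{uv}$ conjugate-linear. Consequently
\begin{multline}
\|[\Omega,X]\|_2^2=\frac1p\sum_{u,v}\Big((\omega_u-\omega_v)^2\|X^+_{uv}\|_2^2\\
+(\omega_u+\omega_v)^2\|X^-_{uv}\|_2^2\Big).
\label{eq:comm}
\end{multline}
The operators commuting with $\Omega$ are thus the complex-linear block diagonal ones. If $X$ is orthogonal to all of them, then $\|X\|_2\leq p\|[\Omega,X]\|_2$.

For $E=\bigoplus_uE_u$, put $K'=EKE^\perp+E^\perp KE$. This operator is symmetric and complex-linear, and its diagonal blocks are zero. Its other blocks are $K'_{uv}=K_{uv}(E_uE_v^\perp+E_u^\perp E_v)$, so
\begin{equation}
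\|K'_{uv}\|_2^2=K_{uv}^2\|E_u-E_v\|_2^2.
\label{eq:Kp}
\end{equation}
Define $\Theta=\frac1p\sum_{u\sim v}\|E_u-E_v\|_2^2$, which is at most $p$. Expanding the squares and using the definition of $D$ gives
\begin{equation}
\Theta+\tau(DE)=\alpha(E)/p.
\label{eq:alpha}
\end{equation}

\subsection{Proof of (a)}
Let $Y_{uv}=2K'_{uv}/(\omega_u-\omega_v)^2$ for $u\neq v$, and $Y_{uu}=0$. Then $Y$ is symmetric, $\|Y\|=O(p^2)$, and $EYE=E^\perp YE^\perp=0$. The antisymmetric operator $Z=[Y,E]$ therefore satisfies $[Z,E]=Y$. Take
\[
P=e^{\varepsilon Z}Ee^{-\varepsilon Z}=E+\varepsilon Y+O(p^4\varepsilon^2),
\]
where the remainder is in operator norm. This is a projection with $\tau(P)=\tau(E)$. We have $\tau(KE)=0$ and $[\Omega,E]=0$. By (\ref{eq:comm}) and (\ref{eq:Kp}),
\[
\tau(KY)=\tau(K'Y)=2\Theta,\qquad\|[\Omega,Y]\|_2^2=4\Theta.
\]
Substitution in (\ref{eq:Phi}) gives $\Phi(P)=2\varepsilon^2(\Theta+\tau(DE))+O(p^6\varepsilon^3)$. Now use (\ref{eq:alpha}).

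\subsection{Proof of (b)}
Put $y=\|[\Omega,P]\|_2$, $P_0=\bigoplus_uP^+_{uu}$ and $X=P-P_0$. Then $[\Omega,X]=[\Omega,P]$ and $\|X\|_2\leq py$. Each $P^+_{uu}$ is the average of $P_{uu}$ and its conjugate by multiplication by $\mathrm i$. Hence $0\preceq P_0\preceq I$ and $\tau(P_0)=\tau(P)$. Since $\tau(P)=\|P\|_2^2=\|P_0\|_2^2+\|X\|_2^2$, we get $\tau(P_0-P_0^2)=\|X\|_2^2$.

Let $E=\bigoplus_uE_u$ be the spectral projection of $P_0$ for $(1/2,1]$. Its blocks are complex projections. The inequality $\min\{x,1-x\}^2\leq x(1-x)$ on $[0,1]$ gives
\begin{equation}
\|P-E\|_2^2=\|X\|_2^2+\|P_0-E\|_2^2\leq2p^2y^2.
\label{eq:round}
\end{equation}
Any two projections satisfy
\begin{align*}
E(P-E)E&=-E(P-E)^2E,\\
E^\perp(P-E)E^\perp&=E^\perp(P-E)^2E^\perp.
\end{align*}
Write $K=K'+EKE+E^\perp KE^\perp$. Because $K$ and $K'$ have zero diagonal blocks, these identities and (\ref{eq:round}) give
\begin{align*}
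\tau(KP)=\tau(K(P-E))&\leq\tau(K'X)+\|K\|\,\|P-E\|_2^2\\
&\leq\tau(K'X)+2p^3y^2.
\end{align*}
Similarly, $\tau(DP)\leq\tau(DE)+3p^2y$. Insert both bounds in (\ref{eq:Phi}) and use $6\varepsilon^2p^2y\leq\varepsilon p^3y^2+9p\varepsilon^3$. With $c=1-10\varepsilon p^3\geq1/2$, we obtain
\[
\Phi(P)\leq2\varepsilon\tau(K'X)-\frac c2y^2+2\varepsilon^2\tau(DE)+9p\varepsilon^3.
\]
Complete the square in each block $X^+_{uv}$, using (\ref{eq:comm}) and (\ref{eq:Kp}). The first two terms on the right add to at most
\[
\frac{2\varepsilon^2}{cp}\sum_{u\neq v}\frac{\|K'_{uv}\|_2^2}{(\omega_u-\omega_v)^2}
=\frac{2\varepsilon^2\Theta}c=2\varepsilon^2\Theta+O(p^4\varepsilon^3).
\]
Equation (\ref{eq:alpha}) completes the proof.

\section{Proof of Lemma~\ref{le:cycle}}
\label{app:cycle}
Let $V=e^{\eta\Omega}$, which is orthogonal. Put $H_k=V^TG_kV$ and $\rho^2=\sum_k\|H_k-G_{k+1}\|_2^2$. Expanding $W$ in (\ref{eq:W}) gives
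\begin{equation}
\Gamma(G)=\sum_k\|G_k\|_2^2-\frac{\rho^2}2+2\eta^2\sum_k\tau(H_kBG_{k+1})+O(\eta^4).
\label{eq:expand}
\end{equation}
For $\|X\|\leq1$ and $s\in\{1,2,3\}$, Taylor's formula gives, in operator norm,
\begin{equation}
V^{-s}XV^s=X-s\eta[\Omega,X]+O(\eta^2).
\label{eq:taylor}
\end{equation}

If $G_k=g_*P$ for all $k$, then (\ref{eq:taylor}) gives $\rho^2=Ng_*^2\eta^2\|[\Omega,P]\|_2^2+O(\eta^3)$ and $\tau(H_kBG_{k+1})=g_*^2\tau(BP)+O(\eta)$. This proves (a).

For (b), let $P$ be the spectral projection of $G_1$ for $(g_*/2,1)$, and let $\delta=\|G_1-g_*P\|_2$. By (\ref{eq:scalar}),
\begin{equation}
\sum_k\|G_k\|_2^2\leq\mu\sum_k\tau(\varphi(G_k))-c_0\delta^2.
\label{eq:c1}
\end{equation}
By (\ref{eq:taylor}) and the triangle inequality, every $G_k$ and $H_k$ is within $O(\delta+\rho+\eta)$ of $g_*P$ in $\|\cdot\|_2$. All these matrices have operator norm at most one, so
\begin{equation}
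\tau(H_kBG_{k+1})=g_*^2\tau(BP)+O(\delta+\rho+\eta).
\label{eq:c2}
\end{equation}
Going once around the cycle, and using the invariance of the norm under conjugation by $V$, we find
\[
\|V^{-N}G_1V^N-G_1\|_2\leq\sum_k\|H_k-G_{k+1}\|_2\leq\sqrt N\rho.
\]
By (\ref{eq:taylor}), the left side is at least $N\eta g_*\|[\Omega,P]\|_2-O(\eta\delta+\eta^2)$. Since $\|[\Omega,P]\|_2\leq2$, it follows that
\begin{equation}
\rho^2\geq Ng_*^2\eta^2\|[\Omega,P]\|_2^2-O(\eta^2\delta+\eta^3).
\label{eq:c3}
\end{equation}
In (\ref{eq:expand}), split $\rho^2$ into $(1-\eta)\rho^2+\eta\rho^2$ and apply (\ref{eq:c3}) to the first part. Together with (\ref{eq:c1}) and (\ref{eq:c2}), this gives, for an absolute constant $c'$,
\begin{multline*}
\Gamma(G)\leq\mu\sum_k\tau(\varphi(G_k))+Ng_*^2\eta^2\Phi(P)+O(\eta^3)\\
+\big(c'\eta^2\delta-c_0\delta^2\big)+\big(c'\eta^2\rho-\tfrac\eta2\rho^2\big).
\end{multline*}
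The maxima of the last two brackets over $\delta$ and $\rho$ are $O(\eta^4)$ and $O(\eta^3)$. This proves (b).

\section{Proofs of the corollaries}
\label{app:cor}

\subsection{Corollary~\ref{co:bounds}}
Suppose that we had convergent upper bounds. Run a Turing machine while generating the bounds for its network in Theorem~\ref{th:main}. Either the machine halts or a bound falls below $t$, and exactly one of these happens. This would decide the halting problem.

For the second assertion, note that $v_n(R)$ can be computed to any accuracy for each $n$. Its rate constraints read $\det(I-G_k)\geq e^{-2nR_k}$. Replacing the right sides by rational numbers above and below gives polynomial optimization problems, which are decidable. Their values converge to $v_n(R)$, because convexity of $\varphi$ gives $v_n(xR)\geq x^2v_n(R)$ for $0<x\leq1$. If $L_0$ were computable, then by Lemma~\ref{le:matrix} the computable number $J_0+\max_{n\leq L_0}v_n(R)$ would be within $\gamma$ of $\JF$. This contradicts Theorem~\ref{th:main}.

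\subsection{Corollary~\ref{co:finite}}
Fix a rational Gaussian network. For a centered square-integrable vector function $f$ of one slot, let $J[f]$ be the value of (\ref{eq:J}) with $S$ replaced by $\sum_lf(z(l))$. Conditional expectation is an $L^2$ contraction, so
\begin{equation}
\big|\sqrt{J[f]}-\sqrt{J[f']}\big|\leq\big(\Ex|f-f'|^2\big)^{1/2}.
\label{eq:lip}
\end{equation}
Quantize every coordinate of $z$ into $2^b$ equiprobable intervals, and let $x_k$ list the interval indices at sensor $k$. Then $x$ is uniform on a finite product set. As $b\to\infty$, $\Ex[s(z)\,|\,x]$ converges to $s$ in $L^2$, and its values and its error are computable. We can therefore compute a centered rational function $r(x)$ within any prescribed $L^2$ distance of $s$.

The value $J[r]$ is the same whether the sensors observe $z_k$ or only $x_k$. Indeed, $x_k$ is a function of $z_k$. Conversely, sensor $k$ can use its own part of the seed to draw $z_k$ given $x_k$. This reproduces the joint law under $\Hip_0$, and revealing the seed cannot reduce the information. By (\ref{eq:lip}), an algorithm for the finite families would compute $\JF=J[s]$, contradicting Theorem~\ref{th:main}.

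\subsection{Corollary~\ref{co:error}}
Take a rational network with three sensors and one matrix $A$. The symbols $S$, $\Pi$, $J_{\rm c}$ and $\JF$ refer to this network. For a rational $h>0$ with $\sigma^2=h^2J_{\rm c}\leq1$, form the four-sensor network with matrix $(hA)\oplus I_2$ and $R_4=1$. Deterministic protocols suffice for minimizing the average error. The fourth sensor is independent of the others under both hypotheses, so the best error for a given protocol is
\[
\tfrac12\Ex\min\{1,\Lambda'\Lambda''\},
\]
where $\Lambda'$ and $\Lambda''$ are the likelihood ratios of the first three messages and of the fourth.

The likelihood ratio of the fourth sensor's raw data converges in law to $e^{Z-1/2}$, with $Z\sim\N(0,1)$. So does $\Lambda''$ if this sensor sends its score rounded as in Appendix~\ref{app:matrix}, because the log-likelihood ratio is affine in that score with slope $O(L^{-1/2})$. In both cases the function $x\mapsto\Ex\min\{1,x\Lambda''\}$ converges to
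\[
f(x)=\Ex\min\{1,xe^{Z-1/2}\}.
\]
The convergence is uniform on $[0,\infty)$, since these functions are nondecreasing with values in $[0,1]$ and $f$ increases continuously from $0$ to $1$. No message is better than the raw data. Hence
\begin{equation}
P_{\rm e}(L)=\tfrac12\inf\Ex f(\Lambda')+o(1),
\label{eq:pe}
\end{equation}
with the infimum over protocols of the first three sensors. Direct calculation gives $f'(x)=\Pr(Z<-\log x-\frac12)$. Thus $f''(1)=-e^{-1/8}/\sqrt{2\pi}$, and $f'''$ is bounded.

Let $\Lambda$ be the likelihood ratio of the raw data of the first three sensors. The pair $(\Lambda,hS/\sqrt L)$ converges in law to $(e^{\sigma Z-\sigma^2/2},\sigma Z)$. Gaussian integration shows that its fourth moments are bounded for large $L$. Therefore, with absolute constants,
\begin{align*}
\Ex|\Lambda-1|^3&=O(\sigma^3)+o(1),\\
\Ex\big(\Lambda-1-hS/\sqrt L\big)^2&=O(\sigma^4)+o(1).
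\end{align*}
Now $\Lambda'=\Ex[\Lambda\,|\,\Pi]$ has mean one, and conditional expectation contracts both norms. Uniformly over protocols, we get $\Ex|\Lambda'-1|^3=O(\sigma^3)+o(1)$ and
\[
\Ex(\Lambda'-1)^2=h^2F(\Pi)/L+O(\sigma^3)+o(1).
\]
Expand $f$ to second order in (\ref{eq:pe}), and recall that the best value of $F(\Pi)/L$ tends to $\JF$. Every limit point of $P_{\rm e}(L)$ equals
\[
\frac{f(1)}2-\frac{e^{-1/8}}{4\sqrt{2\pi}}\,h^2\JF+O\big(h^3J_{\rm c}^{3/2}\big).
\]
Computing $\liminf_LP_{\rm e}(L)$ within $h^3$ would give $\JF$ within $O(h(1+J_{\rm c}^{3/2}))$. Since $h$ can be arbitrarily small, this contradicts Theorem~\ref{th:main}.

\end{document}
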